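# Reductions to Deterministic Automata Cannot Preserve Membership Queries at Polynomial Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitt and Warmuth showed that predicting Boolean formulas reduces to predicting deterministic finite automata (DFAs). They raised the possibility of extending their reduction to membership queries, which would make all formulas predictable with queries. We determine the cost of such an extension, with no complexity assumptions.

We consider reductions that encode assignments to $n$ variables as words of length at most $m$, and replace each concept by a DFA with at most $W$ states. Each query to the DFA must be answered correctly from at most $q$ adaptive queries to the concept, without access to examples. No part of the reduction has to be efficient. For formulas of size $O(n^5)$ we prove that $Wmq=\Omega(2^n/n^3)$. For every $q\le 2^n$, this is optimal up to a polynomial factor.

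A second argument applies when $W$ bounds only the Hankel rank of the target language, and so covers multiplicity automata. For each $\gamma>0$ it gives $W^2m^3q\ge 2^{(1-\gamma)n}$, already for DNF formulas with $O_\gamma(n)$ terms of size $O_\gamma(1)$. The exponent is optimal. Finally, suppose that each answer may be wrong with probability $\epsilon$, and that $m$ and $q$ are polynomial. The rank then needed for affine subspaces of $\mathbb F_2^n$ is $\min\{2^{n/2},1/\epsilon\}$, up to a polynomial factor.

## 1 Introduction

This paper is about translating one learning problem into another when the learner may ask questions. A *concept* is a set of words. A learner receives words labeled according to an unknown concept, and must predict the labels of new words. In the model with *membership queries*, it may also choose a word and be told its label.

Without queries, a translation has two parts. A map $f$ encodes each example of the first problem as an example of the second. A map $g$ replaces each concept by one that gives the encoded examples the right labels. This is the *prediction-preserving reduction* of Pitt and Warmuth [9]. The behavior of the new concept outside the range of $f$ is irrelevant, since the learner never sees it. A learner with queries can inspect that behavior, so the translation must account for it.

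### Formulas and automata

Pitt and Warmuth proved that DNF formulas, and in fact all Boolean formulas, reduce to DFAs [9, Theorem 3.2 and Corollary 5.7]. For DNF, the assignment is written once for each term, and the automaton tests the $i$-th term on the $i$-th copy. Angluin had shown that DFAs can be learned with the help of membership queries [2]. The closing question of [9] combines the two results: what is the right notion of reduction in the presence of queries, and can formulas be reduced to DFAs under it?

The original reduction fails, because a query can place different assignments in different copies. It is less clear that every reduction must fail. The encoding could use checksums or an error-correcting code. The automaton could have far more states than the formula has symbols. A query to the automaton could be answered by a long investigation of the formula. Since the reduction without queries does exist, no bound on the computing power of automata alone can settle the matter.

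### Earlier negative results

Angluin and Kharitonov [3] defined reductions in which each query is answered by a constant or by one query to the original concept. They reduced formulas in this sense to nondeterministic automata (NFAs), two-way DFAs and finite unions of DFAs. They also proved that formulas are unpredictable with queries, assuming the intractability of RSA, of factoring Blum integers, or of quadratic residuosity. Together with [2], this conditionally excludes an efficient reduction from formulas to DFAs. It is the closest earlier result that we know. A similar conclusion for DNF follows by combining their use of signatures with conditional hardness results such as [5].

These arguments need an unproved assumption, and apply only to efficient reductions. They also say nothing when the original class is learnable, as affine subspaces and DNF formulas with bounded term size are.

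Unconditional bounds are known when the automaton reads the assignment itself. Beimel, Bergadano, Bshouty, Kushilevitz and Varricchio [4] learn many classes by representing them as multiplicity automata, and show that certain DNF formulas have no small representation of this kind. Bounds of that type depend on the encoding, and repeating the input defeats them.

### Lower bounds for every encoding

We allow an arbitrary encoding by words of length at most $m$. A query is answered by an arbitrary decision tree that asks at most $q$ questions about the original concept. We prove the following.

- **DFAs.** For formulas of size $O(n^5)$, the number of states $W$ satisfies $Wmq=\Omega(2^n/n^3)$ (Theorem 4.1). If $m$ and $q$ are polynomial, the automaton is thus as large as a truth table, up to a polynomial factor. Theorem 3.1 matches the whole tradeoff between $W$ and $q$ up to a polynomial factor.
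- **Multiplicity automata.** Let $W$ bound the Hankel rank over any field. Then $W^2m^3q=\Omega(2^n/n^2)$ for affine subspaces. For each $\gamma>0$, we have $W^2m^3q\ge2^{(1-\gamma)n}$ for DNF formulas with $O_\gamma(n)$ terms of size $O_\gamma(1)$ (Theorems 5.1 and 5.2). The identity encoding achieves $W\le 3\cdot2^{n/2}$.
- **Errors.** Suppose that a randomized reduction may answer each query incorrectly with probability $\epsilon$, and that $m$ and $q$ are polynomial. For affine subspaces, both the best rank and the best number of states are $\min\{2^{n/2},1/\epsilon\}$, up to a polynomial factor (Theorems 3.2, 3.3 and 5.1).

These are statements about reductions whose answers are computed from membership queries alone. They do not show that formulas are unpredictable.

Both proofs use sparse random concepts, in which a few positive examples do not help to find others. This is an information-theoretic counterpart of the signatures in [3]. We then cut the encoding of an example, replace the prefix by the prefix of a negative example, and move the cut from left to right. The label changes from positive to negative somewhere along the way. The main work is to show that, at any one position, a small automaton permits this change for only a few examples.

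Section 2 defines the reductions, and Section 3 gives the upper bounds. Section 4 treats DFAs. Section 5 treats languages of small rank, with consequences for other types of automata. Section 6 discusses the model and lists open problems.

## 2 Query-Preserving Reductions

Fix an alphabet $\Sigma\supseteq\{0,1\}$ of size $\sigma$. Implied constants may depend on $\sigma$, and logarithms are binary. Let $X=\{0,1\}^n=\mathbb F_2^n$. We identify sets and languages with their characteristic functions. A *query tree* is a decision tree whose internal nodes ask whether some $x\in X$ belongs to an unknown set, and whose leaves are labeled 0 or 1. It can be run on any subset of $X$.

**Definition 2.1** *Let $\mathcal C$ be a class of subsets of $X$, and let $m,q\ge1$. An* $(m,q)$-reduction *of $\mathcal C$ consists of a bit $e$, a map $f$ from $X$ to words of length at most $m$, a language $L_c\subseteq\Sigma^*$ for each $c\in\mathcal C$, and a query tree $h_z$ of depth at most $q$ for each $z\in\Sigma^*$. For all $c\in\mathcal C$, $x\in X$ and $z\in\Sigma^*$, we require*

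(1) $L_c(f(x))=c(x)\oplus e$;

(2) $L_c(z)=h_z(c)$.

**Definition 2.2** *Let $W\ge1$. A reduction* has $W$ states *if every $L_c$ is accepted by a DFA with at most $W$ states. It* has rank $W$ *over a field $\mathbb F$ if, for every $c$, the Hankel matrix $(L_c(uv))_{u,v\in\Sigma^*}$ has rank at most $W$ over $\mathbb F$.*

**Definition 2.3** *In a reduction* with error $\epsilon$, *the bit $e$ and the map $f$ are fixed, while the families $(L_c)$ and $(h_z)$ are drawn jointly at random. The bounds $q$ and $W$ hold for every outcome. Each single instance of* (1) *or* (2) *fails with probability at most $\epsilon$.*

**Comments:** Reductions have no error unless we say otherwise. Requirement (1) is that of [9], and $e=1$ gives the variant that exchanges the labels. Requirement (2) lets a learner for the languages $L_c$ have its queries answered. The reductions of [3] have $q=1$.

Suppose that a reduction from formulas to DFAs in the sense of [9] is supplemented by an algorithm that answers each query to the DFA using polynomially many queries to the formula. Fix $n$ and a polynomial size bound, and choose one formula for each concept. The result is an $(m,q)$-reduction with $W$ states, where $m$, $q$ and $W$ are polynomial in $n$.

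The Hankel rank of a language is the least size of a multiplicity automaton that computes it (see [4]). A reduction with $W$ states has rank $W$ over every field, since its Hankel matrices have at most $W$ distinct rows.

A reduction of $\mathcal C$ also gives a reduction of $\{X\setminus c:c\in\mathcal C\}$ with the same parameters. Flip $e$, and exchange the two branches at every node of every tree.

We use the following classes. The empty set counts as an affine subspace.

- $\mathrm{BF}_{n,s}$ consists of the concepts defined by Boolean formulas with at most $s$ nodes.
- $\mathrm{AFF}_n$ consists of the affine subspaces of $X$.
- $\mathrm{UAFF}_n$ consists of the unions of at most $64n^2+1$ affine subspaces of $X$.
- $\mathrm{DNF}_{n,\kappa}$ consists of the concepts defined by DNF formulas with at most $\kappa n$ terms, each of at most $\kappa$ literals.

Parity has formulas of size $O(n^2)$. Hence the members of $\mathrm{AFF}_n$ and $\mathrm{UAFF}_n$ have formulas of size $O(n^3)$ and $O(n^5)$, respectively.

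Finally, we need notation for cutting an encoded example. Pad $f(x)$ with copies of the empty word $\lambda$, so that $f(x)=f_1(x)\cdots f_m(x)$ with each $f_j(x)\in\Sigma\cup\{\lambda\}$. For $0\le j\le m$, let

$$u_j(x)=f_1(x)\cdots f_j(x),\qquad v_j(x)=f_{j+1}(x)\cdots f_m(x).$$

## 3 Some Reductions

We first record the simple constructions that our lower bounds will match. We use the following fact, which comes from the proof of Theorem 5.1 of [9] and the evaluation of formulas in logarithmic space. For some $t=\mathrm{poly}(n,s)$, every $c\in\mathrm{BF}_{n,s}$ has a DFA $M_c$ with $\mathrm{poly}(n,s)$ states that accepts the repetition $x^t$ if and only if $x\in c$. Fix one such DFA for each concept.

**Theorem 3.1** *For $1\le q\le2^n$, the class $\mathrm{BF}_{n,s}$ has a $(\mathrm{poly}(n,s),q)$-reduction with $\mathrm{poly}(n,s)\cdot 2^n/q$ states.*

**Proof:** Write $x=x'x''$, where $|x''|=\lfloor\log q\rfloor$. Fixing $x'$ leaves a concept $c'$ on the remaining variables, which is constant or has a formula of size $O(s)$. For constant $c'$, let $M_{c'}$ have one state.

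Let $f(x)=x'(x'')^t$. The DFA reads $x'$ with a binary tree of states, and then enters $M_{c'}$. It rejects words that do not begin with a possible $x'$. On a word beginning with $x'$, the query tree asks about all extensions of $x'$. The answers determine $c'$, hence $M_{c'}$, hence the label of the word. □

**Theorem 3.2** *Every class has an $(n,1)$-reduction of rank $3\cdot2^{n/2}$ over every field. The class $\mathrm{AFF}_n$ has an $(n,1)$-reduction with $3\cdot2^{n/2}+1$ states.*

**Proof:** Let $f$ be the identity and $L_c=c$. The nonzero Hankel entries lie in the blocks $|u|=j$, $|v|=n-j$. So the rank is at most $\sum_{j=0}^n\min\{2^j,2^{n-j}\}\le3\cdot2^{n/2}$.

If $c$ is affine, the nonempty sets $\{v:uv\in c\}$ with $|u|=j$ are cosets of one subspace. There are at most $\min\{2^j,2^{n-j}\}$ of them. Use these sets as states, together with a rejecting state. This is the usual trellis of a code [11]. □

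**Theorem 3.3** *For $0<\epsilon<1$, the class $\mathrm{BF}_{n,s}$ has a $(\mathrm{poly}(n,s),1)$-reduction with error $\epsilon$ and $\mathrm{poly}(n,s)/\epsilon$ states.*

**Proof:** Let $f(x)=x^t$. These words form a subspace of $\mathbb F_2^{tn}$. Choose $\lceil\log(1/\epsilon)\rceil$ independent, uniformly random linear forms that vanish on this subspace. The DFA accepts $z$ if $z\in\{0,1\}^{tn}$, all the forms vanish on $z$, and $M_c$ accepts $z$. It stores its position, the state of $M_c$, and one bit for each form.

The tree $h_z$ asks about $x$ if $z=x^t$, and otherwise answers 0. A binary word outside the subspace passes the linear tests with probability at most $\epsilon$. □

An NFA needs no randomness for this purpose. It can accept every word that is not a repetition, by guessing a discrepancy. This is why polynomial reductions to NFAs exist [3].

## 4 A Lower Bound for Deterministic Automata

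**Theorem 4.1** *For all sufficiently large $n$, every $(m,q)$-reduction of $\mathrm{UAFF}_n$ with $W$ states satisfies*

$$Wmq\ \ge\ \frac{2^n}{2^{16}(\sigma+2)\,n^3}.$$

*The same bound therefore holds for Boolean formulas of size $O(n^5)$.*

Fix such a reduction. We may assume that $m\le2^n$. Set

$$k=4n,\qquad \ell=4k^2=64n^2,\qquad D=16k/p,$$

where $p=2^{-r}$ is chosen so that $1/(32qk^2)<p\le1/(16qk^2)$. Then $q\ell p\le1/4$ and $D<2^{15}qn^3$.

A *layer* is the solution set of $r$ independent, uniformly random affine equations over $\mathbb F_2$. It contains each point with probability $p$, and each two distinct points with probability $p^2$. We study the concept $c=P_1\cup\dots\cup P_\ell$, where the $P_i$ are independent layers.

For $1\le j\le m$, let

$$G_j=\{u_{j-1}(x)\,a:\ x\in X,\ a\in\Sigma\cup\{\lambda\}\}.$$

This set contains every $u_j(x)$, and has at most $(\sigma+1)2^n$ elements. A *test* is a triple $\tau=(j,u,u')$ with $u,u'\in G_j$. For $S\subseteq X$, define

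$$\Delta_\tau(S)=\{y\in X:\ h_{uv_j(y)}(S\cup\{y\})\ne h_{u'v_j(y)}(S\cup\{y\})\}.$$

These are the points that, if made positive, would distinguish $u$ from $u'$. If the DFA for $c$ reaches the same state on $u$ and $u'$, then requirement (2) gives $\Delta_\tau(c)\cap c=\emptyset$. We will show that $\Delta_\tau(c)$ must then be small. The difficulty is that this set itself depends on $c$.

**Definition 4.2** *The sequence $P_1,\dots,P_\ell$ is* thin *if the following holds for all $1\le j\le m$, $u\in G_j$ and $y\in X$. The points of $c\setminus\{y\}$ asked about in the run of $h_{uv_j(y)}$ on $c\cup\{y\}$ can be covered by at most $k-1$ of the layers.*

**Lemma 4.3** *The sequence fails to be thin with probability at most $(\sigma+1)2^{3n}4^{-k}$.*

**Proof:** Fix $j,u,y$ and follow the run. Whenever it asks about a point of $c\setminus\{y\}$ outside the layers selected so far, select the first layer containing that point. If $k-1$ layers do not suffice, the first $k$ selections give distinct indices $i_1,\dots,i_k$, at times $t_1<\dots<t_k\le q$.

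Fix these indices and times. All answers before time $t_a$ agree with the set $\{y\}\cup P_{i_1}\cup\dots\cup P_{i_{a-1}}$. So the $t_a$-th point asked about in the run on this smaller set must lie in $P_{i_a}$. That point is determined by $P_{i_1},\dots,P_{i_{a-1}}$, and $P_{i_a}$ is independent of these layers. The probability that this happens for every $a$ is therefore at most $p^k$.

Summing over indices and times gives at most $(q\ell p)^k\le4^{-k}$. There are at most $(\sigma+1)2^{3n}$ choices of $j,u,y$. □

A *transversal* of a hypergraph is a set of vertices that meets every edge. It is *minimal* if no proper subset is a transversal. The next bound is standard.

**Lemma 4.4** *A finite hypergraph whose edges have at most $d$ vertices has at most $d^k$ minimal transversals of size $k$.*

**Proof:** Order the edges. Starting from the empty set, add a vertex of the first edge not yet met, and do this $k$ times. There are at most $d^k$ outcomes. Every minimal transversal $R$ of size $k$ is among them, because each proper subset of $R$ misses an edge, and $R$ has a vertex in every edge. □

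**Lemma 4.5** *Fix a test $\tau$. Let $\mathcal B_\tau$ be the event that the layers are thin, $\Delta_\tau(c)\cap c=\emptyset$, and $|\Delta_\tau(c)|\ge D$. Then $\Pr[\mathcal B_\tau]\le2^{1-k}$.*

**Proof:** Let $\tau=(j,u,u')$. Draw $k$ further independent layers, with indices in $R=\{\ell+1,\dots,\ell+k\}$. Let $c^+$ be the union of all $\ell+k$ layers.

Define a hypergraph $H$ on $\{1,\dots,\ell+k\}$. A set $E$ of at most $2k$ indices is an edge if, for some $y\in\Delta_\tau(c^+)\cap c^+$, the union $\bigcup_{i\in E}P_i$ contains both of the following:

- the point $y$;
- every point of $c^+$ asked about in the runs of $h_{uv_j(y)}$ and $h_{u'v_j(y)}$ on $c^+$.

Fix $P_1,\dots,P_\ell$ for which $\mathcal B_\tau$ holds. We claim that $R$ is a minimal transversal of $H$ with probability at least $1/2$ over the new layers.

First, $R$ is always a transversal. Suppose that an edge $E$ avoids $R$, and let $y$ be its point. Then $y\in c$, and every point answered positively in the two runs on $c^+$ belongs to $c$. Since $c\subseteq c^+$, the two runs are the same on $c$ as on $c^+$. Thus $y\in\Delta_\tau(c)\cap c$, contrary to $\mathcal B_\tau$.

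For minimality, fix $\Delta'\subseteq\Delta_\tau(c)$ of size $D$. For $y\in\Delta'$, let $Q(y)$ be the set of points other than $y$ asked about in its two runs on $c\cup\{y\}$. Then $|Q(y)|\le2q$.

Suppose that $y\in\Delta'\cap P_i$ for some $i\in R$, and that $Q(y)$ meets no new layer. Then its two runs are the same on $c^+$ as on $c\cup\{y\}$, so $y\in\Delta_\tau(c^+)\cap c^+$. By thinness, $i$ and at most $2k-2$ old indices form an edge. This edge meets $R$ only in $i$. It therefore suffices to find such a $y$ for every $i\in R$.

Fix $i$. The variable $|\Delta'\cap P_i|$ has mean $pD$ and variance at most $pD$. By Chebyshev's inequality, it is at most $pD/2$ with probability at most $4/(pD)=1/(4k)$. The number of $y\in\Delta'\cap P_i$ for which $Q(y)$ meets a new layer has mean at most $D\cdot2qk\cdot p^2$. By Markov's inequality, it is at least $pD/2$ with probability at most $4qkp\le1/(4k)$. If neither event occurs, a suitable $y$ exists. A union bound over $i\in R$ proves the claim.

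Now remove the conditioning. The definition of $H$ is symmetric in the $\ell+k$ independent layers. So all sets of $k$ indices are equally likely to be minimal transversals. By Lemma 4.4,

$$\frac12\Pr[\mathcal B_\tau]\ \le\ \frac{(2k)^k}{\binom{\ell+k}{k}}\ \le\ \frac{(2k)^k}{(\ell/k)^k}\ =\ 2^{-k}.\qquad\square$$

**Proof of Theorem 4.1:** The expected size of $c$ is at most $\ell p2^n\le2^n/4$. So $|c|\le2^{n-1}$ with probability at least $1/2$. There are at most $(\sigma+1)^22^{3n}$ tests, and $k=4n$. By Lemmas 4.3 and 4.5, for large $n$ we can fix thin layers such that $|c|\le2^{n-1}$ and no event $\mathcal B_\tau$ occurs. Fix a DFA for $L_c$ with at most $W$ states. We then have:

(∗) If $u,u'\in G_j$ lead to the same state, then $|\Delta_{(j,u,u')}(c)|<D$.

For $x\notin c$ and $0\le j\le m$, let $x^{(j)}$ be the lexicographically first point outside $c$ for which $u_j(x^{(j)})$ and $u_j(x)$ lead to the same state. For fixed $j$, this point depends only on the state. Define

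$$\alpha_j(x)=h_{u_j(x^{(j)})\,v_j(x)}(c\cup\{x\}).$$

A single point is an affine subspace, so $c\cup\{x\}\in\mathrm{UAFF}_n$. Apply requirements (1) and (2) to this concept. For $j=0$ the word is $f(x)$, so $\alpha_0(x)=1\oplus e$. For $j=m$ the word is $f(x^{(m)})$, so $\alpha_m(x)=e$ unless $x=x^{(m)}$. At most $W$ points satisfy $x=x^{(m)}$. Every other $x\notin c$ has $\alpha_{j-1}(x)\ne\alpha_j(x)$ for some $j$.

Fix $j$, and consider an $x$ for which this happens. Put

$$u=u_{j-1}(x^{(j-1)})\,f_j(x),\qquad u'=u_j(x^{(j)}).$$

Both words belong to $G_j$, and both lead to the same state as $u_j(x)$. The words defining $\alpha_{j-1}(x)$ and $\alpha_j(x)$ are $uv_j(x)$ and $u'v_j(x)$. Hence $x\in\Delta_{(j,u,u')}(c)$.

There are at most $(\sigma+1)W$ possibilities for $u$, and $u$ determines $u'$. By (∗), at most $(\sigma+1)WD$ points change value at position $j$. Therefore

$$2^{n-1}\le|X\setminus c|\le W+m(\sigma+1)WD\le(\sigma+2)\,mW\cdot2^{15}qn^3.\qquad\square$$

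## 5 Languages of Small Rank

By Theorem 3.2, rank $O(2^{n/2})$ always suffices. We now show that this exponent is necessary, even for classes that are easy to learn. Throughout the section, $\mathbb F$ is an arbitrary field, and $1/0$ is read as $\infty$.

**Theorem 5.1** *Every $(m,q)$-reduction of $\mathrm{AFF}_n$ with error $\epsilon\ge0$ and rank $W$ over $\mathbb F$ satisfies*

$$W\ \ge\ \frac1{512(\sigma+2)\,nm}\,\min\left\{\frac{2^{n/2}}{\sqrt{mq}},\ \frac1{nm\epsilon}\right\}.$$

**Theorem 5.2** *For every $\gamma>0$ there is a constant $\kappa$ such that, for all sufficiently large $n$, every $(m,q)$-reduction of $\mathrm{DNF}_{n,\kappa}$ with rank $W$ over $\mathbb F$ satisfies $W^2m^3q\ge2^{(1-\gamma)n}$.*

We will record the answer to the query $u_j(x)v_j(y)$ when $x$ is negative and $y$ is positive. This gives a matrix with no diagonal, since no point is both. The next three lemmas show that most of the diagonal can be filled in while keeping the rank small, and that few diagonal entries change when $j$ increases by one.

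For $E\subseteq X$, let $E_{i,b}=\{x\in E:x_i=b\}$. For a subspace $V\subseteq\mathbb F^E$ and a set $G\subseteq E$, let $V[G]$ consist of the vectors of $V$ supported in $G$. Define

$$\theta_i(V)=\dim V-\dim V[E_{i,0}]-\dim V[E_{i,1}]\ \ge 0.$$

**Lemma 5.3** *For every subspace $U\subseteq\mathbb F^E$ there is a set $B\subseteq E$ with $|B|=\dim U$ and $\dim U[B]\ge\dim U-\sum_{i=1}^n\theta_i(U)$.*

**Proof:** We use the familiar passage from a subspace to its space of leading terms. Let $\pi_i$ set the coordinates in $E_{i,1}$ to zero, and put

$$S_iV=\pi_i(V)\oplus V[E_{i,1}].$$

The second summand is the kernel of $\pi_i$ on $V$, so $\dim S_iV=\dim V$. Also $\theta_i(S_iV)=0$.

The operation $S_i$ preserves inclusions and does not enlarge supports. Hence $S_i(V[G])\subseteq(S_iV)[G]$, and so $\dim(S_iV)[G]\ge\dim V[G]$ for every $G$. It follows that $\theta_j(S_iV)\le\theta_j(V)$ for every $j$.

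Moreover, $V\cap S_iV$ contains $V[E_{i,0}]\oplus V[E_{i,1}]$. It thus has codimension at most $\theta_i(V)$ in $V$.

Let $U_0=U$ and $U_i=S_iU_{i-1}$. The preceding facts give

$$\dim(U\cap U_i)\ge\dim(U\cap U_{i-1})-\theta_i(U_{i-1})\ge\dim(U\cap U_{i-1})-\theta_i(U).$$

They also give $\theta_i(U_n)=0$ for all $i$. So $U_n$ is closed under projection onto each $E_{i,b}$. Composing these projections, we see that it is closed under projection onto each single coordinate. Thus $U_n$ is the space of all vectors supported in some set $B$. We have $|B|=\dim U$ and $U\cap U_n=U[B]$, and the lemma follows. □

**Definition 5.4** *Let $A$ be a matrix whose rows and columns are indexed by subsets of $X$. Its entries $A(x,x)$ may be undefined. Call $A$* $W$-bounded *if, for all $i$ and $b$, the block with rows $\{x:x_i\ne b\}$ and columns $\{y:y_i=b\}$ has rank at most $W$.*

**Lemma 5.5** *Let $I,J\subseteq X$ be disjoint. A nonsingular $W$-bounded matrix $A$ with rows $I$ and columns $J$ has order at most $4nW$.*

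**Proof:** Let $K=|I|=|J|$ and $E=I\cup J$. Consider $U=\{(Aw,w):w\in\mathbb F^J\}\subseteq\mathbb F^E$, which has dimension $K$.

The vector $(Aw,w)$ is supported in $E_{i,b}$ exactly when $w$ is supported in $J_{i,b}$ and lies in the kernel of the block in Definition 5.4. Thus $\dim U[E_{i,b}]\ge|J_{i,b}|-W$, and $\theta_i(U)\le2W$. Lemma 5.3 gives a set $B$ of size $K$ with $\dim U[B]\ge K-2nW$.

The projections of $U$ onto $I$ and onto $J$ are both injective. Hence $\dim U[B]\le\min\{|B\cap I|,|B\cap J|\}\le K/2$. It follows that $K\le4nW$. □

The next proof completes a matrix from a largest nonsingular submatrix off its diagonal. A similar step appears in the work of Marcoux, Popov and Radjavi [8], who assume a rank bound on all off-diagonal blocks. Lemma 5.5 lets us begin with only $2n$ blocks.

**Lemma 5.6** *Let $T\subseteq X$, and let $A_0,\dots,A_m$ be $W$-bounded $T\times T$ matrices with undefined diagonals. Suppose that*

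(a) *$A_0$ and $A_m$ are constant, with different values;*

(b) *$A_{j-1}(x,y)=A_j(x,y)$ whenever $x\ne y$ and $f_j(x)=f_j(y)$.*

*Then $|T|\le8(\sigma+2)\,nmW$.*

**Proof:** Put $K=4nW$. For $0<j<m$, choose a largest nonsingular submatrix $A_j[I,J]$ with $I\cap J=\emptyset$, and let $Z_j=I\cup J$. By Lemma 5.5, its order is at most $K$. For all $x,y\in T\setminus Z_j$, including $x=y$, define

$$B_j(x,y)=A_j[x,J]\;A_j[I,J]^{-1}\,A_j[I,y].$$

If $I$ and $J$ are empty, this is zero. The matrix $B_j$ has rank at most $K$. When $x\ne y$, the sets $I\cup\{x\}$ and $J\cup\{y\}$ are disjoint, so the submatrix they index is singular by maximality. Its Schur complement vanishes, which says that $B_j(x,y)=A_j(x,y)$.

Let $B_0$ and $B_m$ be the constant completions of $A_0$ and $A_m$. They have rank at most 1. Let $T'=T\setminus\bigcup_jZ_j$, so that $|T\setminus T'|\le2Km$.

Fix $j\ge1$ and $a\in\Sigma\cup\{\lambda\}$. Restrict $B_{j-1}-B_j$ to the rows and columns $\{x\in T':f_j(x)=a\}$. By (b), the result is a diagonal matrix. Its rank is at most $2K$, so it has at most $2K$ nonzero entries. Consequently $B_{j-1}(x,x)\ne B_j(x,x)$ for at most $2K(\sigma+1)$ points of $T'$.

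By (a), each point of $T'$ has such a change at some $j$. Hence $|T|\le2Km+2Km(\sigma+1)$, as required. □

It remains to obtain these matrices from a reduction. We use the deletion method for finding independent sets in hypergraphs [10].

**Lemma 5.7** *Let $C\subseteq X$ be a linear subspace of dimension $d$. Let $\mu$ be a distribution on $X$ with $|\mathrm E_{a\sim\mu}(-1)^{a\cdot w}|\le\eta$ for every nonzero $w\in C$. Suppose that $\mathcal C$ contains all sets*

$$\{x\in C:\ a_1\cdot x=b_1,\ \dots,\ a_r\cdot x=b_r,\ x_i=b\}$$

*with $0\le r\le d$ and $a_1,\dots,a_r$ in the support of $\mu$. Put*

$$\beta=(1+3\eta)^n,\qquad N_0=\frac1{16\beta}\min\left\{\frac{2^{d/2}}{\sqrt{mq}},\ \frac1{nm\epsilon}\right\}.$$

*Then every $(m,q)$-reduction of $\mathcal C$ with error $\epsilon$ and rank $W$ satisfies $N_0\le32(\sigma+2)\,nmW$.*

**Proof:** We may assume that $N_0\ge1$. Choose $0\le r\le d$ so that $N=2^{d-r}$ lies in $(N_0/2,N_0]$. Draw $a_1,\dots,a_r$ from $\mu$ and draw uniform bits $b_1,\dots,b_r$, independently of each other and of the reduction. Let $P$ be the set of solutions in $C$ of these $r$ equations. Then $\mathrm E|P|=N$.

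For distinct $x,y,w\in C$, the vectors $x+y$, $x+w$ and $y+w$ are nonzero. Expanding indicators into characters gives

$$\Pr_a[a\cdot x=a\cdot y]\le\frac{1+\eta}2,\qquad \Pr_a[a\cdot x=a\cdot y=a\cdot w]\le\frac{1+3\eta}4.$$

Thus $\Pr[x,y\in P]\le\beta4^{-r}$ and $\Pr[x,y,w\in P]\le\beta8^{-r}$.

For distinct $x,y\in C$ and $0\le j\le m$, define

$$A_j(x,y)=h_{u_j(x)v_j(y)}(\{y\}).$$

Let $Q(x,y)$ be the set of points other than $x$ and $y$ asked about in these $m+1$ runs. It has at most $2mq$ elements, and it is independent of $P$.

Call an ordered pair $(x,y)$ of distinct points of $P$ *spoiled* in either of two cases:

1. $Q(x,y)$ meets $P$.
2. For some $i$ with $x_i\ne y_i$, the concept $P_{i,y_i}$ violates requirement (1) at $x$ or $y$, or violates requirement (2) at one of the words $u_j(x)v_j(y)$.

Given $P$ and the pair, the second case has probability at most $n(m+3)\epsilon\le4nm\epsilon$. Since $N\le N_0$, the expected number of spoiled pairs is at most

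$$2^{2d}\beta\left(2mq\,8^{-r}+4nm\epsilon\,4^{-r}\right)=N\left(\frac{2\beta mqN^2}{2^d}+4\beta nm\epsilon N\right)\le\frac N2.$$

Fix $P$ and an outcome of the reduction for which $|P|$ exceeds the number of spoiled pairs by at least $N/2$. Delete a point from each spoiled pair. The remaining set $T$ has no spoiled pair, and $|T|\ge N_0/4$.

Let $x,y\in T$ with $x_i\ne b$ and $y_i=b$, and let $c=P_{i,b}$. Each point asked about in the run defining $A_j(x,y)$ is $x$, or is $y$, or lies outside $P$. The sets $c$ and $\{y\}$ agree on all such points. Therefore

$$A_j(x,y)=h_{u_j(x)v_j(y)}(c)=L_c(u_j(x)v_j(y)).$$

The concept $c$ is the same throughout the block determined by $i$ and $b$. That block is obtained by selecting rows and columns of the Hankel matrix of $L_c$, possibly with repetition. So each $A_j$, restricted to $T$, is $W$-bounded.

The same identity gives $A_0(x,y)=L_c(f(y))=1\oplus e$ and $A_m(x,y)=L_c(f(x))=e$. Finally, if $f_j(x)=f_j(y)$, then $u_{j-1}(x)v_{j-1}(y)=u_j(x)v_j(y)$, so $A_{j-1}(x,y)=A_j(x,y)$. Lemma 5.6 now gives $N_0/4\le8(\sigma+2)nmW$. □

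**Proof of Theorem 5.1:** Apply Lemma 5.7 with $C=X$ and $\mu$ uniform. Then $d=n$, $\eta=0$ and $\beta=1$. □

For DNF we need short equations. We use the following form of Gallager's theorem [6]. For every $\rho<1$ there are constants $\kappa_0$ and $\delta>0$ such that, for all large $n$, some linear code $C\subseteq\mathbb F_2^n$ has dimension at least $\rho n$, has minimum distance at least $\delta n$, and is defined by at most $n$ equations in at most $\kappa_0$ variables each. (The block lengths in [6] are multiples of a constant. For other lengths, append coordinates fixed to zero.)

**Proof of Theorem 5.2:** We may assume that $\gamma<1$. Take such a code $C$ with $\rho=1-\gamma/3$. Let $\mu$ be the distribution of a sum of $t$ independent vectors, each equal to zero with probability $1/2$ and to a uniformly random unit vector otherwise. If $w\in C$ is nonzero and has Hamming weight $|w|$, then

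$$0\le\mathrm E_{a\sim\mu}(-1)^{a\cdot w}=(1-|w|/n)^t\le(1-\delta)^t.$$

Put $\eta=(1-\delta)^t$, and choose the constant $t$ so that $\beta^2\le2^{\gamma n/3}$.

Each set in Lemma 5.7 is defined by at most $2n+1$ equations, each in at most $\max\{\kappa_0,t\}$ variables. Its complement is therefore in $\mathrm{DNF}_{n,\kappa}$ for a suitable constant $\kappa$. By the comments in Section 2, a reduction of $\mathrm{DNF}_{n,\kappa}$ gives a reduction of these sets with the same parameters. Lemma 5.7 with $\epsilon=0$ yields

$$W^2m^3q=\Omega\!\left(\frac{2^d}{\beta^2n^2}\right)=\Omega\!\left(\frac{2^{(1-2\gamma/3)n}}{n^2}\right).$$

This exceeds $2^{(1-\gamma)n}$ for large $n$. □

A DNF formula with $k$ terms has a DFA with $O(n2^k)$ states, which reads the assignment and remembers the terms not yet falsified. This underlies the algorithms of [7, 4] for $O(\log n)$-term DNF. No query-preserving reduction to multiplicity automata has a subexponential dependence on $k$.

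**Corollary 5.8** *For large $k$ and a suitable $n=\Theta(k)$, every $(m,q)$-reduction of $k$-term DNF on $n$ variables with rank $W$ has $\max\{W,m,q\}\ge2^{\Omega(k)}$.*

**Proof:** Apply Theorem 5.2 with $\gamma=1/2$ and $n=\lfloor k/\kappa\rfloor$. □

Without queries, repeating the input removes the need for additional passes over it [9]. With queries, passes can only be traded for states at an exponential rate.

**Corollary 5.9** *Let $\kappa$ be a sufficiently large constant, and let $1\le r\le n/\log n$. Consider $(m,q)$-reductions of $\mathrm{DNF}_{n,\kappa}$, with $m,q\le2^{n/16}$, to any one of the following: unions of $r$ DFAs with $W$ states each; $W$-state DFAs making at most $r$ left-to-right passes; or $W$-state NFAs with at most $r$ accepting paths on each word. In each case the least possible $W$ is $2^{\Theta(n/r)}$.*

**Proof:** In each case the languages have Hankel rank at most $(W+1)^{2r}$ over $\mathbb Q$.

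- For unions, use the product automaton.
- For $r$ passes over $uv$, record the state between $u$ and $v$, and the state at the end, in each pass. These records partition the Hankel matrix into at most $(W+1)^{2r}$ constant rectangles.
- For an NFA, the number of accepting paths has Hankel rank at most $W$. Acceptance is a polynomial of degree at most $r$ in this number, and so has rank at most $\sum_{i=0}^rW^i$.

Theorem 5.2 with $\gamma=1/2$ gives $(W+1)^{4r}\ge2^{n/4}$, which is the lower bound.

For the upper bound, let $f$ be the identity, and divide the terms into $r$ groups of at most $\lceil\kappa n/r\rceil$ terms. Each group has a DFA with $O(n2^{\kappa n/r})$ states. Take their union, run them in successive passes, or choose one nondeterministically. Since $r\le n/\log n$, the total number of states is $2^{O(n/r)}$. □

## 6 Conclusion

### Summary

The reductions of Pitt and Warmuth from DNF and from Boolean formulas to DFAs have no polynomial extension to membership queries in the sense of Definition 2.1. For formulas, the product of states, word length and queries must be as large as a truth table, up to a polynomial factor (Theorems 3.1 and 4.1). With polynomial word length and polynomially many queries, passing to multiplicity automata halves the exponent and does no more (Theorems 3.2, 5.1 and 5.2). The obstruction does not come from the difficulty of learning the original class, since it is present for affine subspaces and for DNF with bounded term size.

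### Scope of the model

Our query trees may use unlimited computation, but they do not see the examples that the learner has received. Some such restriction is needed for an information-theoretic lower bound. With examples and unlimited time, a reduction could find a consistent formula and predict without using the automaton learner at all.

Efficient algorithms can also step outside the model. Alman, Nadimpalli, Patel and Servedio [1] learn $k$-term DNF with queries in time $\mathrm{poly}(n)\cdot2^{\tilde O(\sqrt k)}$, using features built from the counterexamples they receive. By Corollary 5.8, no reduction to multiplicity automata in our sense has parameters that small.

### Open problems

Theorem 4.1 uses unions of affine subspaces. For DNF formulas of polynomial size, and polynomial $m$ and $q$, we obtain $2^{(1/2-\gamma)n}$ states for every $\gamma>0$. Are $2^{(1-\gamma)n}$ states necessary?

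How do the bounds change if the query trees are given a few labeled examples, too few to identify the concept?

Deterministic pushdown automata of polynomial size can have exponential Hankel rank, so our results do not apply to them. Do Boolean formulas have a polynomial query-preserving reduction to these automata?
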